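\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{formal}{Formal Theorem}
\renewcommand{\theformal}{\Alph{formal}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Singular-limit analysis of noise injection in classification:\\ vanishing noise trains for the worst case}
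\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known singular limits of gradient descent with noise injection describe a slow motion along a set of minimizers. For a classifier that fits its data under the logistic loss, no such set exists. We determine the singular limit in this case, for homogeneous networks of any depth, including ReLU networks.

The limit is a worst-case evolution. With Gaussian noise of variance $\sigma^2$, observed after $e^{t/\sigma^2}$ steps, the weights follow a sweeping process that enforces correct classification under every perturbation of size less than $\sqrt{2t}$. The maximal-margin solution of the noise-free theory is only the initial direction of this process. Unless the process diverges, it ends at a KKT point of the distance to misclassification, measured in the noise variable. Bernoulli Dropout with rate $p$ gives a cascade of time scales $p^{-1},p^{-2},\dots$, of which the $r$-th trains the network against the deletion of $r$ units. Models that are linear in the parameters reach the globally optimal robustness, and two-layer leaky ReLU networks reach at least that of the best linear classifier.
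\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Noise injection in classification}

Shalova, Schlichting, and Peletier~\cite{SSP} brought Dropout, DropConnect, and many other training methods into the common form
\begin{equation}\label{eq:ngd}
w_{k+1}=w_k-\alpha\nabla_w\hat L(w_k,\eta_k),\qquad \hat L(w,0)=L(w),
\end{equation}
where the $\eta_k\in\R^d$ are independent, with centered coordinates of variance $\sigma^2$. Building on~\cite{Kat,LWA}, they identified the effect of the noise when $\{L=0\}$ is a non-degenerate manifold. For small $\alpha$ and $\sigma$ the iterates move along this manifold, on the time scale $1/\alpha\sigma^2$, by the gradient flow of $\frac12\Delta_\eta\hat L(w,0)$.

Dropout was invented for classifiers, however, and for these the zero-loss set is empty. Given labels $y_i=\pm1$ and a network $f$ with injected noise, the loss is
\[
\hat L(w,\eta)=\frac1N\sum_{i=1}^N\ell\bigl(q_i(w,\eta)\bigr),\qquad
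q_i(w,\eta)=y_if(w,\eta;x_i),\qquad \ell(u)=\log(1+e^{-u}).
\]
We take $f$ to be positively homogeneous of degree $D$ in $w$, as is a ReLU network of depth $D$ with biases at most in its first layer. Without noise, once the data are fitted, the weights tend to infinity and their direction approaches a Karush--Kuhn--Tucker (KKT) point of the \emph{output margin}
\[
\bar\mu(w):=\min_i q_i(w,0)/|w|^D ,
\]
see~\cite{Soudry,LL,JT}. This paper asks what a small amount of injected noise does to that picture.

We find that arbitrarily small noise replaces the output margin by a different objective. To describe it, we attach to each type of noise a small parameter $\e$, a set $\mathcal E$ of perturbations, and a cost $I$:
\begin{equation}\label{eq:types}
\begin{array}{llll}
\text{Gaussian, variance }\sigma^2:&\e=\sigma^2,&\mathcal E=\R^d,&I(\eta)=\frac12|\eta|^2;\\[3pt]
\text{Bernoulli, drop rate }p:&\e=1/\log(1/p),&\mathcal E=\{0,-1\}^d,&I(\eta)=\#\{j:\eta_j=-1\}.
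\end{array}
\end{equation}
The \emph{noise margin} is the cost of the cheapest perturbation that causes an error,
\begin{equation}\label{eq:R}
R(w):=\inf\bigl\{I(\eta):\eta\in\mathcal E,\ q_i(w,\eta)\le0\text{ for some }i\bigr\}.
\end{equation}
For Gaussian noise on the inputs, $\sqrt{2R}$ is the distance from the data to the decision boundary. For Bernoulli Dropout, $R$ is the least number of units whose deletion causes an error.

\subsection{The Gaussian case}

We begin with a heuristic calculation. Write $w=\e^{-1/D}W$, so that $q_i(w,\eta)=q_i(W,\eta)/\e$. A perturbation $\eta$ has probability about $e^{-I(\eta)/\e}$ and produces a loss of about $e^{-q_i(W,\eta)^+/\e}$. Laplace's method then gives
\begin{equation}\label{eq:Lambda}
\E\hat L(w,\eta)\approx e^{-\Lambda(W)/\e},\qquad
\Lambda(W):=\min_{i,\ \eta\in\mathcal E}\bigl[I(\eta)+q_i(W,\eta)^+\bigr]\le R(W).
\end{equation}
The mean step should therefore point along $\nabla\Lambda$ and have length about $e^{-\Lambda/\e}$. In $e^{t/\e}$ steps the iterate has time to cross the levels of $\Lambda$ below $t$, and no others. This suggests studying
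\begin{equation}\label{eq:Wn}
W_n(t):=\e_n^{1/D}\,w_{\lfloor e^{t/\e_n}\rfloor},\qquad \e_n\to0 .
\end{equation}
The following statement is an informal summary of Theorems~\ref{th:gauss} and~\ref{th:late}.

\begin{formal}[Gaussian case]\label{fA}
Start~\eqref{eq:ngd} from a fixed network that fits the data, and let $\alpha_n,\sigma_n\to0$. Along subsequences, $W_n$ converges on an interval $[0,T)$ to a solution of
\[
\dot W=\frac{\nabla\Lambda(W)}{|\nabla\Lambda(W)|^2},\qquad \Lambda(W(t))=t,\qquad W(0)=0 .
\]
The curve leaves the origin along KKT directions of the output margin. If it stays bounded, it ends at a KKT point of the noise margin, where $R=T$. At later times $t$ the iterates either have noise margin at least $t$ or are close to such a KKT point, unless the network degenerates.
\end{formal}

\begin{remark}[A sweeping process]
The point $W(t)$ lies in the shrinking set
\begin{equation}\label{eq:C}
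\mathcal C(t):=\{\Lambda\ge t\}=\bigl\{W:\ q_i(W,\eta)\ge t-I(\eta)\text{ for all $i$ and all $\eta$ with }I(\eta)<t\bigr\},
\end{equation}
and its velocity is a non-negative combination of the gradients of the active constraints. This is a sweeping process in the sense of Moreau~\cite{Moreau}. It can also be read as adversarial training with a growing budget: only the worst perturbations move the weights, and after $k$ steps they have size up to $\sigma\sqrt{2\log k}$.
\end{remark}

\begin{remark}[Comparison with the Laplacian regularizer]
The expansion $\E\hat L\approx L+\frac{\sigma^2}2\Delta_\eta\hat L$ requires $\sigma|w|^D\ll1$. The motion in Theorem~\ref{fA} takes place when $\sigma^2|w|^D\approx1$, far outside that range. For this reason the limit depends on the network at perturbations of order one, although $\sigma\to0$.
\end{remark}

\subsection{The Bernoulli case}

For Bernoulli noise we have $e^{t/\e}=p^{-t}$, so the time scales are polynomial. The function $\Lambda$ now has plateaus at integer heights, on which the heuristic above says nothing. Theorem~\ref{th:bern} describes what happens there.

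\begin{formal}[Bernoulli case]
Between integer times the limit solves the equation of Theorem~\ref{fA}. At the time $t=r$ it jumps along the gradient flow, constrained to $\mathcal C(r)$, of
\begin{equation}\label{eq:Reg}
\Reg_r(W):=\sum_{i}\ \sum_{\eta\in\mathcal E:\,I(\eta)=r}q_i(W,\eta)^- .
\end{equation}
The final time $T$ is an integer. For $r<t<T$, the network at step $p^{-t}$ classifies the data correctly after the deletion of any $r$ units.
\end{formal}

\begin{example}[DropConnect]
The non-local regularizer found in~\cite{SSP} for Bernoulli DropConnect contains the sum $\sum_jL(w\odot(1-\mathrm e_j))$. Evaluated at $w=\e^{-1/D}W$ and multiplied by $N\e$, this sum tends to $\Reg_1(W)$. In classification it is thus the first member of a hierarchy.
\end{example}

\subsection{Contributions}

\begin{enumerate}
\item We derive the singular limit of the stochastic iteration~\eqref{eq:ngd} for deep homogeneous classifiers, with Gaussian or Bernoulli noise (Theorems~\ref{th:gauss} and~\ref{th:bern}). We allow minibatches and assume no differentiability.
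\item For Gaussian noise we identify the implicit bias as stationarity of the noise margin, and we follow the iterates over all exponential time scales (Theorem~\ref{th:late}).
\item We prove global results for models that are linear in the parameters and for two-layer leaky ReLU networks (Corollaries~\ref{cor:lin} and~\ref{cor:leaky}). In both classes vanishing noise can improve the robustness of the noise-free limit by an arbitrarily large factor.
\end{enumerate}

\section{Related Work}

\paragraph{Evolution along the zero-loss set.}
The interpretation of small noise as a derivative penalty goes back at least to Bishop~\cite{Bishop}. Dynamical versions were proved in~\cite{DML,LWA,SSP}, and Larsson~\cite{Larsson} considers Langevin dynamics near singular zero sets. All these dynamical results need minimizers at a finite distance. The large-width limits of Dropout in~\cite{CMY,MC} concern a different asymptotic regime, with bounded training horizons.

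\paragraph{Margin maximization.}
The noise-free theory is due to Soudry et al.~\cite{Soudry} for linear models, and to Lyu and Li~\cite{LL} and Ji and Telgarsky~\cite{JT} for homogeneous networks. Schechtman and Schreuder~\cite{SS} extended it to constant-step stochastic subgradient descent, by viewing the normalized iterates as a discretization of a conservative-field flow. Our treatment of the early phase uses this viewpoint and the smoothed margin of~\cite{LL}. The noise-free limit need not be robust~\cite{VYS}, and for leaky ReLU networks it can be a linear classifier of suboptimal margin~\cite{LLWA}.

\paragraph{Dropout in classification.}
Helmbold and Long~\cite{HL} study minimizers of the averaged logistic Dropout loss for linear classifiers. Mianjy and Arora~\cite{MA} prove test-error bounds for two-layer networks in the lazy regime. We know of no earlier singular-limit theorem for the training trajectory.

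\paragraph{Explicit worst-case training.}
Versions of the noise margin have been proposed as training objectives: robustness to feature deletion~\cite{GR}, distance to the decision boundary~\cite{EKM}, and the all-layer margin, which also yields generalization bounds~\cite{WM}. The implicit bias of adversarial training with a fixed budget is studied in~\cite{LFXZ,LZ}. The static relation between the error rate under Gaussian noise and the distance to the decision boundary is well known, see e.g.~\cite{FGCC}. Our results concern the dynamics of~\eqref{eq:ngd}, which contains neither an adversary nor a budget.

\paragraph{Non-smooth stochastic approximation.}
We use differential inclusions as in~\cite{BHS} and the conservative gradients of Bolte and Pauwels~\cite{BP}. Lemma~\ref{l:chain} is a variant of Pauwels' chain rule for value functions~\cite{Pauwels}.

\section{Notation and Preliminaries}

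\subsection{Notation}

We write $u^\pm=\max\{\pm u,0\}$ and $\theta(u):=-\ell'(u)=1/(1+e^u)$. Then
\begin{equation}\label{eq:theta}
\tfrac12e^{-u^+}\le\theta(u)\le e^{-u^+},\qquad \theta=1-e^{-\ell}\le\ell,\qquad
\ell(u)\le2\theta(u)\ \ (u\ge0),\qquad \lim_{u\to\infty}\frac{\ell(u)}{\theta(u)}=1 .
\end{equation}
We often omit the index $n$ from $\e_n$, $\alpha_n$, and $w_k^n$, and we set $Y_k:=\e^{1/D}w_k$. Constants $c,C>0$ do not depend on $n$. Statements about sequences also apply along subsequences.

A \emph{conservative gradient} of a locally Lipschitz function $F$ on an open set is a locally bounded set-valued map $\partial F$, with closed graph and non-empty convex values, that satisfies the chain rule: for every absolutely continuous curve $x$ and almost every $s$,
\begin{equation}\label{eq:chain}
(F\circ x)'(s)=\ip{\xi}{x'(s)}\qquad\text{for all }\xi\in\partial F(x(s)).
\end{equation}
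The element of least norm in $\partial F$ is denoted by $\nabla^\circ F$. A point is \emph{critical} if $0\in\partial F$ there, and a value is \emph{regular} if $F$ takes it at no critical point.

\begin{proposition}[{\cite[Section 4]{BP}, \cite{BDLS}}]\label{p:tame}
Let $F$ be locally Lipschitz and semialgebraic. Let $\partial F$ be semialgebraic and locally bounded, with closed graph and non-empty convex values. Then $\partial F$ is conservative if and only if the domain has a finite partition into semialgebraic $C^1$ manifolds $M$ such that $F|_M$ is $C^1$ and
\begin{equation}\label{eq:proj}
\mathrm d(F|_M)(x)[e]=\ip\xi e\qquad\text{for all }x\in M,\ e\in T_xM,\ \xi\in\partial F(x).
\end{equation}
In that case $F$ has finitely many critical values. Moreover, for each compact $K$ and $T\in\R$ there are $c>0$ and $\beta<1$ with $|\nabla^\circ F|\ge c|F-T|^\beta$ on $K\cap\{0<|F-T|<c\}$.
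\end{proposition}

\subsection{Problem Setting}

The following two assumptions hold throughout.

\begin{assumption}[Network]\label{a:net}
Each $q_i:\R^m\times\R^d\to\R$ is locally Lipschitz and semialgebraic. It has a semialgebraic conservative gradient $\partial q_i\subset\R^m\times\R^d$, with a Borel selection $(u_i,v_i)$. There is an integer $D\ge1$ such that for $r>0$
\[
q_i(rw,\eta)=r^Dq_i(w,\eta),\qquad
\partial q_i(rw,\eta)=\{(r^{D-1}u,r^Dv):(u,v)\in\partial q_i(w,\eta)\}.
\]
Finally, $\bar R:=\sup_wR(w)<\infty$.
\end{assumption}

For a homogeneous ReLU network one takes for $\partial q_i$ the convex hull of the outputs of backpropagation with $\mathrm{ReLU}'(0)\in[0,1]$, see~\cite{BP}. The precise form of~\eqref{eq:ngd} is
\begin{equation}\label{eq:iter}
w_{k+1}=w_k+\frac{\alpha}{|B_k|}\sum_{i\in B_k}\theta\bigl(q_i(w_k,\eta_k)\bigr)\,u_i(w_k,\eta_k).
\end{equation}
Here $B_k$ is a uniformly chosen minibatch of fixed size between $1$ and $N$, and all $B_k$ and $\eta_k$ are independent.

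\begin{assumption}[Noise, step size, initial point]
The coordinates of $\eta_k$ are independent. They are either $\mathcal N(0,\sigma_n^2)$, or equal to $-1$ with probability $p_n$ and to $p_n/(1-p_n)$ otherwise. With $\e_n$ as in~\eqref{eq:types},
\[
\e_n\to0,\qquad \alpha_n\le\e_n^3,\qquad \e_n\log\alpha_n\to0 .
\]
The point $w_0$ does not depend on $n$, and $L(w_0)<\ell(0)/N$.
\end{assumption}

The condition on $w_0$ is the usual one in the noise-free theory~\cite{LL}.

Let $\partial_wq_i$ be the projection of $\partial q_i$ to $\R^m$, which is conservative for $q_i(\cdot,\eta)$. Applying~\eqref{eq:chain} to rays gives Euler's identity
\begin{equation}\label{eq:euler}
\ip uw=D\,q_i(w,\eta)\qquad\text{for all }u\in\partial_wq_i(w,\eta).
\end{equation}
Applying it to coordinate lines shows that, for each $w$, we have $v_i(w,\eta)=\nabla_\eta q_i(w,\eta)$ for almost every $\eta$. Locally bounded semialgebraic maps grow at most polynomially. Hence there is $P$ such that for $(u,v)\in\partial q_i(w,\eta)$
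\begin{equation}\label{eq:growth}
|q_i|+|v|\le C|w|^D(1+|\eta|)^P,\qquad |u|\le C|w|^{D-1}(1+|\eta|)^P .
\end{equation}

Let $\A(W)$ be the set of minimizing pairs $(i,\eta)$ in~\eqref{eq:Lambda}. These satisfy $I(\eta)\le\Lambda(W)\le\bar R$, so the semialgebraic function $\Lambda$ is locally Lipschitz. With $\mu(w):=\min_iq_i(w,0)$ we have $\Lambda(W)\le\mu(W)^+\le C|W|^D$, and we set
\[
U:=\{\mu>0\}=\{\Lambda>0\}.
\]

\subsection{Typical trajectories}

Let $M_n:=\log(1/\e_n)$ and $K_n:=e^{M_n/\e_n}$. From here on, $\mathsf P_n$ is the law of a pair $(i,\eta)$ in which $i$ is uniform and $\eta$ is the noise conditioned on $|\eta|\le M_n$. The symbol $\E_k$ denotes the expectation over one step of~\eqref{eq:iter} from $w_k$, with this conditioned noise. Define
\[
Z_n(w):=\int\theta(q_i(w,\eta))\,\mathrm d\mathsf P_n,\qquad
\pi_n^w:=\frac{\theta(q_i(w,\eta))}{Z_n(w)}\,\mathsf P_n,\qquad
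b_n(w):=\int u_i(w,\eta)\,\mathrm d\pi_n^w .
\]
Most steps hardly move the weights. We therefore use a \emph{clock} that advances by $h_k$ at step $k$, where
\begin{equation}\label{eq:clock}
h_k:=\alpha|w_k|^{D-2}Z_n(w_k),\qquad\text{so that}\qquad \E_kw_{k+1}-w_k=h_k|w_k|^{2-D}b_n(w_k).
\end{equation}
When $|\eta_k|\le M_n$, the bound~\eqref{eq:growth} and $\theta^2\le\theta$ give
\begin{equation}\label{eq:step}
|w_{k+1}-w_k|\le C\alpha|w_k|^{D-1}M_n^P,\qquad
\E_k|w_{k+1}-w_k|^2\le C\alpha^2Z_n(w_k)|w_k|^{2D-2}M_n^{2P}.
\end{equation}
In particular $|Y_{k+1}-Y_k|=o(1)$ as long as $Y_k$ is bounded.

\begin{definition}
A realization of~\eqref{eq:iter} is \emph{typical} if $|\eta_k|\le M_n$ for $k\le K_n$, and if
\begin{equation}\label{eq:typ}
\Bigl|\sum_{k=j}^{l-1}(w_{k+1}-\E_kw_{k+1})\Bigr|\le\frac{|w_j|}{M_n},\qquad
\Bigl|\sum_{k=j}^{l-1}\bigl(|w_{k+1}|^2-\E_k|w_{k+1}|^2\bigr)\Bigr|\le\frac{|w_j|^2}{M_n}
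\end{equation}
for all $j<l\le K_n$ such that
\begin{equation}\label{eq:range}
M_n^{-1}\le|w_k|\le M_n\min\{\e^{-1/D},|w_j|\}\quad(j\le k<l),\qquad \sum_{k=j}^{l-1}h_k\le\frac{M_n}\e .
\end{equation}
\end{definition}

\begin{lemma}\label{l:typ}
The probability that the $n$-th trajectory is typical tends to one.
\end{lemma}

The proof is in Appendix~\ref{app}. All other arguments are deterministic and concern an arbitrary sequence of typical trajectories, one for each $n$.

\subsection{Characterization of the limit drift}

\begin{lemma}[Laplace asymptotics]\label{l:laplace}
We have $-\e\log Z_n(\e^{-1/D}W)\to\Lambda(W)$, locally uniformly on $\R^m$. If $\e^{1/D}w^{(n)}\to W$, then the mass and all moments of $\pi_n^{w^{(n)}}$ outside any neighbourhood of $\A(W)$ tend to zero. There is a constant $C_0$ such that, for each $B$ and all large $n$,
\begin{equation}\label{eq:C0}
|b_n(w)|\le C_0|w|^{D-1}\qquad\text{for }0<|w|\le B\e^{-1/D}.
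\end{equation}
\end{lemma}

\begin{proof}
In the Gaussian case~\eqref{eq:theta} shows that $Z_n(\e^{-1/D}W)$ is comparable to
\[
\e^{-d/2}\sum_i\int_{|\eta|\le M_n}e^{-[I(\eta)+q_i(W,\eta)^+]/\e}\,\mathrm d\eta .
\]
The bracket is jointly locally Lipschitz and is at least $I(\eta)$, so Laplace's method gives the first two claims. In the Bernoulli case the integral is a finite sum. The noise lies within $O(p)=o(\e)$ of a point $\eta\in\mathcal E$, which has probability $(1+o(1))e^{-I(\eta)/\e}$, and the same conclusions follow. Since $\A(W)\subset\{I\le\bar R\}$ for every $W$, the second claim and~\eqref{eq:growth} give~\eqref{eq:C0}.
\end{proof}

The weights grow from order one to order $\e^{-1/D}$. We observe them at a \emph{scale} $r_n$ of one of three types:
\[
\text{(1) } r_n=1;\qquad \text{(2) } r_n\to\infty\text{ and }\e_nr_n^D\to0;\qquad \text{(3) } r_n=\e_n^{-1/D}.
\]
Each type has a compact convex set $G(X)$ of limit drifts at a point $X\in U$. The first two are noise-free:
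\[
G_1(X):=\frac{\sum_i\theta(q_i(X,0))\,\partial_wq_i(X,0)}{\sum_i\theta(q_i(X,0))},\qquad
G_2(X):=\conv\bigcup_{i:\,q_i(X,0)=\mu(X)}\partial_wq_i(X,0).
\]
Two absolutely continuous functions have the same derivative almost everywhere on the set where they agree. Hence $G_2$ is conservative for $\mu$. By~\eqref{eq:euler}, $\partial\bar\mu(X):=\{|X|^{-D}g^\perp:g\in G_2(X)\}$ is then conservative for $\bar\mu$, where $g^\perp$ is the part of $g$ orthogonal to $X$. The critical points of $\bar\mu$ in $U$ are the \emph{KKT points of the output margin}.

The third set depends on the noise. In the \emph{Gaussian case}, call $(i,\eta,u,\lambda)$ \emph{active} at $X\in U$ if
\begin{equation}\label{eq:active}
(i,\eta)\in\A(X),\qquad (u,-\lambda\eta)\in\partial q_i(X,\eta),\qquad \lambda\ge1,\qquad(\lambda-1)\,q_i(X,\eta)=0 .
\end{equation}
Taking convex hulls over all active quadruples, we set
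\[
G_3(X):=\conv\{u\},\qquad \partial\Lambda(X):=\conv\{u/\lambda\}.
\]
We have $q_i\ge0$ on $\A(X)$, because otherwise $\eta\neq0$ and shrinking $\eta$ would lower the cost. If $\lambda>1$, then $|\eta|^2=2\Lambda(X)$. Therefore~\eqref{eq:growth} gives
\begin{equation}\label{eq:lam}
1\le\lambda\le\max\bigl\{1,\ C|X|^D\Lambda(X)^{-1/2}\bigr\}.
\end{equation}

In the \emph{Bernoulli case}, write $q_z=q_i(\cdot,\eta)$ for $z=(i,\eta)$. Let $G_3(X)$ consist of the sums $\sum_{z\in\A(X)}\pi_zu_z$, where $u_z\in\partial_wq_z(X)$ and $\pi$ is a probability vector on $\A(X)$ with
\begin{equation}\label{eq:order}
\pi_z\ge\pi_{z'}\qquad\text{whenever }q_z(X)<0\text{ and }q_{z'}(X)\le0 .
\end{equation}
Where $\Lambda\notin\N$, all minimizing pairs have $q_z>0$. On that set $\partial\Lambda:=G_3$ is conservative for $\Lambda$, for the same reason as $G_2$ is for $\mu$.

\begin{lemma}[Limit drift]\label{l:drift}
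Let $r_n$ be a scale, let $X_n\to X\in U$, and put $w^{(n)}=r_nX_n$. Every limit point of $r_n^{1-D}b_n(w^{(n)})$ belongs to the corresponding set $G(X)$.

For Gaussian noise and a scale of type 3, suppose in addition that $\int\ell(q_i(w^{(n)},\eta))\,\mathrm d\mathsf P_n\le\lambda_0Z_n(w^{(n)})$ for all $n$. Then some active quadruple at $X$ has $\lambda\le\lambda_0$.
\end{lemma}

\begin{proof}
Write $\pi_n=\pi_n^{w^{(n)}}$ and $(\mathsf u,\mathsf v)=(r_n^{1-D}u_i,r_n^{-D}v_i)(w^{(n)},\eta)$. This pair belongs to $\partial q_i(X_n,\eta)$. By Lemma~\ref{l:laplace} we may assume that the law of $(i,\eta,\mathsf u,\mathsf v)$ under $\pi_n$ converges, together with its moments. Let $\pi$ be the limit law of $(i,\eta)$, and let $(\bar u,\bar v)$ be the conditional mean of $(\mathsf u,\mathsf v)$ given $(i,\eta)$ in the limit. Since $\partial q_i$ has closed graph and convex values,
\[
(\bar u,\bar v)\in\partial q_i(X,\eta)\quad\pi\text{-a.e.},\qquad r_n^{1-D}b_n(w^{(n)})\to\int\bar u\,\mathrm d\pi .
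\]

\emph{Types 1 and 2.} Here $\e^{1/D}w^{(n)}\to0$, so $\pi$ is carried by $\A(0)=\{\eta=0\}$. For type 1 its weights are proportional to $\theta(q_i(X,0))$. For type 2, let $\delta>0$. Then $Z_n\ge\exp(-r_n^D(\mu(X)+\delta))$ for large $n$. An index with $q_i(X,0)>\mu(X)+2\delta$ contributes at most $\exp(-r_n^D(\mu(X)+2\delta))$ near $\eta=0$, so it has no weight in the limit.

\emph{Type 3, Bernoulli noise.} The measure $\pi$ is carried by $\A(X)$. Two pairs $z,z'$ as in~\eqref{eq:order} both have cost $\Lambda(X)$, so they have the same probability. The factor $\theta$ tends to $1$ for $z$ and is at most $1$ for $z'$. This proves~\eqref{eq:order}.

\emph{Type 3, Gaussian noise.} Again $\pi$ is carried by $\A(X)$, and it remains to produce the multiplier $\lambda$. Put
\[
\nu_n:=\ell\bigl(q_i(X_n,\eta)/\e\bigr)\,\mathsf P_n\big/Z_n(w^{(n)})\ \ge\ \pi_n .
\]
For large $n$ we have $Z_n\ge e^{-(\bar R+1)/\e}$, and the factor $\ell$ is at most $C\e^{-1}(1+|\eta|)^P$. Thus the mass of $\nu_n$ outside $\mathsf B:=\{I\le\bar R+2\}$ tends to zero.

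Let $\chi(i,\eta)$ be $C^1$ with compact support. The function $\chi\,\ell(q_i(X_n,\eta)/\e)\,e^{-|\eta|^2/2\e}$ is Lipschitz in $\eta$, and its gradient has integral zero. Since $\mathsf v=\nabla_\eta q_i(X_n,\eta)$ almost everywhere, for large $n$ this reads
\begin{equation}\label{eq:ibp}
\int\chi\,\mathsf v\,\mathrm d\pi_n+\int\chi\,\eta\,\mathrm d\nu_n=\e\int\nabla_\eta\chi\,\mathrm d\nu_n .
\end{equation}

We first bound the total mass $|\nu_n|$. Let $\zeta\ge0$ be a cutoff equal to $1$ on $\mathsf B$. Take $\chi=\eta_j\zeta$ in the $j$-th component of~\eqref{eq:ibp} and sum over $j$, to obtain $\int\zeta|\eta|^2\,\mathrm d\nu_n\le C+C\e|\nu_n|$. Because $X\in U$, all $q_i(X_n,\cdot)$ are positive on a fixed ball around $\eta=0$, and there $\nu_n\le2\pi_n$ by~\eqref{eq:theta}. Hence $|\nu_n|\le C+C\e|\nu_n|$, and $|\nu_n|$ is bounded.

We may now assume that $\nu_n\to\nu$ weakly, with $|\nu_n|\to|\nu|$. Then $\nu\ge\pi$. By the last statement in~\eqref{eq:theta}, $\nu=\pi$ on the open set $\{q_i(X,\eta)>0\}$, which contains $\{\eta=0\}$. The limit of~\eqref{eq:ibp} is $\bar v\,\pi=-\eta\,\nu$, so $\nu$ is absolutely continuous with respect to $\pi$ on $\{\eta\ne0\}$ as well. Thus $\nu=\lambda\pi$, where $\lambda\ge1$, $\lambda=1$ on $\{q_i>0\}$, and $\bar v=-\lambda\eta$. In other words, $(i,\eta,\bar u,\lambda)$ is active $\pi$-almost everywhere, and $\int\bar u\,\mathrm d\pi\in G_3(X)$. The last claim follows from $\int\lambda\,\mathrm d\pi=\lim|\nu_n|\le\lambda_0$.
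\end{proof}

For differentiable networks the relation $\bar v=-\lambda\eta$ is automatic at a minimizer. At a ReLU kink it is not, and the next proof depends on it.

\begin{lemma}[Chain rule]\label{l:chain}
In the Gaussian case $\partial\Lambda$ is a semialgebraic conservative gradient of $\Lambda$ on $U$.
\end{lemma}

\begin{proof}
The map $\partial\Lambda$ is semialgebraic. It is locally bounded with closed graph by~\eqref{eq:active} and~\eqref{eq:lam}, and it has non-empty values by Lemma~\ref{l:drift}. It suffices to verify~\eqref{eq:proj}.

Choose a $C^1$ cylindrical cell decomposition of $U\times\R^d$~\cite[Chapter 7]{vdD} that refines the partitions given by Proposition~\ref{p:tame} for all $q_i$. Choose it compatible with the sets $\{q_i=0\}$ and $\{(X,\eta):(i,\eta)\in\A(X)\}$. Every cell projects submersively onto a cell of the induced decomposition of $U$.

Let $(i,\eta,u,\lambda)$ be active at $X$. Let $\tilde M$ be the cell containing $(X,\eta)$, and let $M$ be its projection. On $\tilde M$ we have $\Lambda=\frac12|\eta|^2+q_i$, so $\Lambda|_M$ is $C^1$. Lift $e\in T_XM$ to a tangent vector $(e,e')$ of $\tilde M$. Then
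\[
\mathrm d(\Lambda|_M)[e]=\ip\eta{e'}+\bigl(\ip ue-\lambda\ip\eta{e'}\bigr),
\]
where the bracket is the derivative of $q_i|_{\tilde M}$. If $\lambda=1$, the right-hand side is $\ip ue$. If $\lambda>1$, then $q_i$ vanishes on $\tilde M$, the bracket is zero, and the right-hand side is $\ip ue/\lambda$.
\end{proof}

\subsection{Motion on bounded clock intervals}

In view of~\eqref{eq:clock}, the limit equation in the clock variable $s$ is
\begin{equation}\label{eq:incl}
X'=|X|^{2-D}g,\qquad g\in G(X).
\end{equation}
Note that $(\log|X|)'=|X|^{-D}\ip gX$. Set $\psi(w):=\ell^{-1}(NL(w))\le\mu(w)$ and $\gamma_0:=\psi(w_0)/|w_0|^D>0$.

\begin{lemma}[Monotone quantities]\label{l:mono}
Let $X:[0,\infty)\to\R^m\setminus\{0\}$ be locally Lipschitz, with $X(0)\in U$. Suppose that~\eqref{eq:incl} holds for almost every $s$ with $X(s)\in U$. For type 1, suppose that $X(0)=w_0$. Then $X$ stays in $U$, and the following holds for the respective types.
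\begin{enumerate}
\item $\bar\mu(X)\ge\gamma_0$ and $(\log|X|)'\ge D\gamma_0$.
\item $\bar\mu(X)'=|X|^{2-2D}|g^\perp|^2$ and $(\log|X|)'=D\bar\mu(X)$.
\item $\Lambda(X)$ is non-decreasing, and
\begin{equation}\label{eq:diss}
\int_0^\infty|X|^{2-2D}|g|^2\,\mathrm ds<\infty .
\end{equation}
For almost every $s$, with $\Lambda(X(s))\notin\N$ in the Bernoulli case, there is a locally bounded factor $\bar\lambda\ge1$ such that
\begin{equation}\label{eq:steep}
g=\bar\lambda\,\nabla^\circ\Lambda(X),\qquad \Lambda(X)'=|X|^{2-D}|g|^2/\bar\lambda .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
We argue up to the first exit from $U$. The monotonicity then shows that there is no exit.

\emph{Type 1.} This is the argument of~\cite{LL}. Since $\theta=1-e^{-\ell}$ is a subadditive function of $\ell$, we have $\sum_i\theta(q_i)\ge\theta(\psi)$. By~\eqref{eq:euler}, $\ip gX\ge D\psi$. While $\psi>0$, therefore,
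\[
\psi(X)'=\frac{\sum_i\theta(q_i)}{\theta(\psi)}\ip g{X'}\ge|X|^{-D}\ip gX^2\ge D\psi\,(\log|X|)' .
\]
So $\psi/|X|^D$ does not decrease, which gives both claims.

\emph{Type 2} follows from~\eqref{eq:chain} and~\eqref{eq:euler}.

\emph{Type 3, Gaussian noise.} Write $g=\sum_ac_au_a$ as a convex combination over active quadruples, and put $\bar\lambda=\sum_ac_a\lambda_a$. Then $\xi:=g/\bar\lambda$ belongs to $\partial\Lambda(X)$, and $X'$ is a positive multiple of $\xi$. By Lemma~\ref{l:chain}, $\ip{\xi'}\xi=|\xi|^2$ for every $\xi'\in\partial\Lambda(X)$. Hence $\xi=\nabla^\circ\Lambda$, and~\eqref{eq:steep} follows. Now $\Lambda(X)$ is bounded away from zero, and therefore so is $|X|$. By~\eqref{eq:lam} we get $\bar\lambda\le C|X|^D$. Since $\Lambda\le\bar R$, integrating~\eqref{eq:steep} gives~\eqref{eq:diss}.

\emph{Type 3, Bernoulli noise.} Where $\Lambda(X)\notin\N$, the same argument gives~\eqref{eq:steep} with $\bar\lambda=1$. At almost all other times $\Lambda(X)'=0$. So $\Lambda(X)$ is non-decreasing and $|X|$ is bounded below.

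Consider an interval on which $\Lambda(X)$ equals an integer $r$. The set $\A(X)$ then consists of the pairs with $I=r$ and $q_z\le0$, and the pairs with $I<r$ and $q_z=r-I$. Let $\kappa\in[0,1]$ be the largest weight of a pair of the first kind, or $0$ if there is none. By~\eqref{eq:order},
\begin{equation}\label{eq:plateau}
g=-\kappa\xi+\mathsf n,\qquad \xi\in\partial\Reg_r(X),\qquad \mathsf n=\sum_{z\in\A(X),\,I<r}\pi_zu_z .
\end{equation}
Here $\partial\Reg_r$ is the conservative gradient obtained by summing $-\partial_wq_z$, $-[0,1]\partial_wq_z$, or $\{0\}$, according to whether $q_z$ is negative, zero, or positive.

The derivative of $q_z(X)$ vanishes almost everywhere on each of its level sets, so $\ip{\mathsf n}{X'}=0$. It follows that $|X|^{2-D}|g|^2=-\kappa\,\Reg_r(X)'$. Hence $|X|^{2-D}|g|^2\le-\Reg_r(X)'$; this also holds when $\kappa=0$, because then $X'=0$. There are finitely many such intervals and $\Reg_r\ge0$, so~\eqref{eq:diss} follows.
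\end{proof}

\begin{proposition}[Windows]\label{p:window}
Consider typical trajectories and a scale $r_n$. Let $k_n$ satisfy $\e\log(1+k_n)\to t_0<\infty$ and $w_{k_n}/r_n\to X_0\in U$. For type 1, let $k_n=0$. Let $k_n(s)$ be the largest $l$ with $\sum_{k=k_n}^{l-1}h_k\le s$.

Along a subsequence, the \emph{window} $X_n(s):=w_{k_n(s)}/r_n$ converges locally uniformly on $[0,\infty)$ to a solution $X$ of~\eqref{eq:incl}, with $|X'|\le C_0|X|$. For type 3,
\begin{equation}\label{eq:time}
\e\log k_n(s)\longrightarrow\max\{t_0,\Lambda(X(s))\}\qquad\text{for every }s>0 .
\end{equation}
\end{proposition}

\begin{proof}
Fix $S$, and choose $A$ with $e^{\pm C_0S}|X_0|\in(1/A,A)$. Follow the trajectory until the clock exceeds $S$ or $|X_n|$ leaves $[1/A,A]$. On this stretch $e^{-C/\e}\le h_k\le o(1)$, by Lemma~\ref{l:laplace} and the assumptions on $\alpha$. So the stretch ends before step $K_n$ and satisfies~\eqref{eq:range}. By~\eqref{eq:typ} we have, uniformly on it,
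\[
X_n(s)=X_0+\int_0^sf_n+o(1),\qquad f_n:=|X_n|^{2-D}r_n^{1-D}b_n(r_nX_n),\qquad |f_n|\le C_0|X_n| .
\]
Gronwall's lemma shows that, for large $n$, $|X_n|$ does not leave $[1/A,A]$ before clock time $S$. Along a subsequence, $X_n\to X$ uniformly and $f_n\to X'$ weakly in $L^2(0,S)$.

Whenever $X(s)\in U$, Lemma~\ref{l:drift} shows that the distance from $f_n(s)$ to the closed convex set $|X(s)|^{2-D}G(X(s))$ tends to zero. Mazur's lemma gives~\eqref{eq:incl}. A diagonal argument extends $X$ to $[0,\infty)$, and Lemma~\ref{l:mono} keeps it in $U$.

For type 3, the clock increment at clock time $s'$ is $\exp(-(\Lambda(X(s'))+o(1))/\e)$, locally uniformly in $s'$. Hence
\[
k_n(s)-k_n=\int_0^se^{(\Lambda(X(s'))+o(1))/\e}\,\mathrm ds'+O(1).
\]
Since $\Lambda(X)$ is positive, continuous, and non-decreasing, this implies~\eqref{eq:time}.
\end{proof}

\section{Main Results}

Both types of noise lead to a curve that solves~\eqref{eq:incl} with $G=G_3$ and starts at the origin. The origin is not in $U$, and leaving it takes an unbounded amount of clock time. The next proposition deals with this.

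\begin{proposition}[The limit curve]\label{p:curve}
Every sequence of typical trajectories has a subsequence for which there is a solution $X:\R\to U$ of~\eqref{eq:incl}, with $G=G_3$, that has the following properties. Put
\[
T:=\lim_{s\to\infty}\Lambda(X(s))\in(0,\bar R],\qquad J_t:=\{s:\Lambda(X(s))=t\}.
\]
\begin{enumerate}
\item As $s\to-\infty$, we have $X(s)\to0$, and every accumulation point of $X/|X|$ is a KKT point of the output margin.
\item If $t_n\to t\in(0,T)$, then $\operatorname{dist}(W_n(t_n),X(J_t))\to0$. If $t_n\to0$, then $W_n(t_n)\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a barrier for the output margin.} Let $\gamma>0$ be a regular value of $\bar\mu$, and let $\delta>0$. We claim that there is $A$ with the following property. Suppose that
\[
n\ge A,\qquad k\le e^{1/\e},\qquad A\le|w_k|\le A^{-1}\e^{-1/D},\qquad \bar\mu(w_k)\ge\gamma .
\]
Then, during the next unit of clock time, $\bar\mu\ge\gamma-\delta$ and $|w|/|w_k|\in[\frac12,2e^{C_0}]$. At the end of this unit, $\bar\mu\ge\gamma$ and $|w|\ge e^{D\gamma/2}|w_k|$.

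Otherwise there are counterexamples with $A\to\infty$. Their norms $|w_k|$ form a scale of type 2, and Proposition~\ref{p:window} gives a limit with $|X(0)|=1$ and $\bar\mu(X(0))\ge\gamma$. By Lemma~\ref{l:mono}, $\bar\mu(X)$ and $|X|$ are non-decreasing, and $e^{D\gamma}\le|X(1)|\le e^{C_0}$. Since $\gamma$ is regular, $\bar\mu(X(1))>\gamma$. The asserted inequalities thus hold strictly in the limit, which is a contradiction.

\emph{Step 2: leaving the origin.} Fix a regular value $\gamma\in(0,\gamma_0)$ and take $\delta=\gamma/2$. By Proposition~\ref{p:window} and Lemma~\ref{l:mono} for type 1, the hypotheses of Step 1 hold, for all large $n$, after a fixed amount of clock time. This takes $O(1/\alpha)$ steps. From then on we apply Step 1 repeatedly.

For small $\varrho>0$, let $k_n^\varrho$ be the first index with $|Y_k|\ge\varrho$. The norm grows geometrically, so this index is reached within $O(\log(1/\e))$ units of clock time. Before that, $\Lambda(Y_k)\le C\varrho^D$, and therefore $h_k\ge\exp(-(C\varrho^D+o(1))/\e)$. Consequently
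\begin{equation}\label{eq:entr}
\limsup_n\e\log k_n^\varrho\le C\varrho^D,\qquad \bar\mu(w_{k_n^\varrho})\ge\gamma/2 .
\end{equation}
We take $\varrho\le\varrho_0$, where $\varrho_0\le1/A$ and $C\varrho_0^D<1$. The same count of steps then shows inductively that the restriction $k\le e^{1/\e}$ in Step 1 is respected. The clock time between $k_n^\varrho$ and $k_n^{\varrho_0}$ is bounded in $n$.

\emph{Step 3: the curve.} Measure the clock from $k_n^{\varrho_0}$, and write $k_n(s)$ for the index at clock time $s\in\R$. Apply Proposition~\ref{p:window} at $k_n^\varrho$ for $\varrho=\varrho_0,\varrho_0/2,\dots$, and take a diagonal subsequence along which the clock times of these indices also converge, to limits $s_\varrho$. The limits of the windows fit together to one solution $X$, with $|X(s_\varrho)|=\varrho$ and $|X|\le\varrho$ before $s_\varrho$. The bound $|X'|\le C_0|X|$ forces $s_\varrho\to-\infty$. So $X$ is defined on $\R$ and tends to $0$ at $-\infty$.

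Letting $\varrho\to0$ in~\eqref{eq:time} and~\eqref{eq:entr} gives
\[
\e\log k_n(s)\to\Lambda(X(s))\qquad\text{for all }s\in\R .
\]
For $t\in(0,T)$ the set $J_t$ is a compact interval $[s_-,s_+]$. If $t_n\to t$ and $\delta>0$, then $k_n(s_--\delta)\le e^{t_n/\e}\le k_n(s_++\delta)$ for large $n$. If $t_n\to0$, then for each $\varrho$ we eventually have $e^{t_n/\e}<k_n^\varrho$. This proves claim 2.

\emph{Step 4: the initial direction.} Step 1 applies to all but finitely many $\gamma>0$ and to all $\delta>0$. In the limit it shows that, on some half-line $(-\infty,s_0]$, the function $\bar\mu(X)$ never passes from above $\gamma$ to below $\gamma-\delta$. Hence $\bar\mu(X(s))$ converges as $s\to-\infty$, and the limit is positive by Step 2.

Suppose that $s_j\to-\infty$ and $X(s_j)/|X(s_j)|\to\omega$. If $n_j$ grows fast enough, then the norms of the iterates at $k_{n_j}(s_j)$ form a scale of type 2, and the windows from these indices differ from $X(s_j+\cdot)/|X(s_j)|$ by $o(1)$ on $[0,1]$. Their limit starts at $\omega$ and has constant $\bar\mu$ on $[0,1]$. By Lemma~\ref{l:mono}, $\omega$ is critical for $\bar\mu$.
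\end{proof}

\subsection{Gaussian case}

\begin{definition}
A point $W\in U$ is a \emph{KKT point of the noise margin} if there are finitely many $(i_a,\eta_a,u_a,\lambda_a)$ with
\[
q_{i_a}(W,\eta_a)=0,\quad I(\eta_a)=R(W),\quad (u_a,-\lambda_a\eta_a)\in\partial q_{i_a}(W,\eta_a),\quad\lambda_a>0,\quad 0\in\conv\{u_a\}.
\]
A unit vector $\omega$ is \emph{degenerate} if there are $i,\eta,u$ with $q_i(\omega,\eta)=0$ and $(u,0)\in\partial q_i(\omega,\eta)$, while $q_j(\omega,\eta')\ge0$ for all $j$ and all $|\eta'|\le|\eta|$.
\end{definition}

In a smooth situation $u_a/\lambda_a$ is the gradient in $W$ of the cost of the $a$-th cheapest error. The first notion is therefore the first-order condition for maximizing $R$. It depends only on the direction of $W$. At a degenerate direction some $q_i$ vanishes together with a gradient in the noise variable, before any sign change has occurred.

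\begin{theorem}[Main convergence theorem in the Gaussian case]\label{th:gauss}
Let the noise be Gaussian. Every sequence of typical trajectories has a subsequence along which $W_n\to W$ locally uniformly on $[0,T)$, for some $T\in(0,\bar R]$ and a continuous curve $W$ with the following properties.
\begin{enumerate}
\item $W(0)=0$ and $R(W(t))\ge\Lambda(W(t))=t$. Outside a finite set of times $W$ is locally Lipschitz, and
\begin{equation}\label{eq:ode}
\dot W=\frac{\nabla^\circ\Lambda(W)}{|\nabla^\circ\Lambda(W)|^2}\qquad\text{almost everywhere.}
\end{equation}
\item As $t\downarrow0$, every accumulation point of $W/|W|$ is a KKT point of the output margin.
\item The norm $|W|$ is non-decreasing. If it is bounded, then as $t\uparrow T$ the curve converges to a KKT point $W^*$ of the noise margin, and $R(W^*)=T$.
\item If $|W|$ is unbounded, then $\liminf_{t\uparrow T}|W|\,|\nabla^\circ\Lambda(W)|=0$, and $W/|W|$ accumulates at a degenerate direction.
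\end{enumerate}
\end{theorem}

\begin{remark}[Convergence in probability]\label{r:prob}
If the probabilities of a sequence of events do not tend to zero, then by Lemma~\ref{l:typ} infinitely many of these events contain a typical trajectory. Hence any convergence that holds for all sequences of typical trajectories holds in probability. In particular, $W_n\to W$ in probability whenever the limit is unique.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
We start with two observations.

(a) \emph{If $V\in U$ and $0\in\partial\Lambda(V)$, then $V$ is a KKT point of the noise margin and $R(V)=\Lambda(V)$.} Indeed, $\sum_ac_au_a=0$ for some active quadruples and some $c_a>0$. By~\eqref{eq:euler}, $\sum_ac_aq_{i_a}(V,\eta_a)=0$. All terms are non-negative, so all vanish. Then $I(\eta_a)=\Lambda(V)\le R(V)\le I(\eta_a)$.

(b) \emph{Let $V_j\in U$ and $|V_j|\to\infty$, and let each $V_j$ have an active quadruple with $\lambda\le6$. Then every accumulation point of $V_j/|V_j|$ is degenerate.} Indeed, $\eta$, $\lambda\eta$, and $q_i(V_j,\eta)$ are bounded. Since $I(\eta)\le\Lambda(V_j)$, none of the functions $q_1(V_j,\cdot),\dots,q_N(V_j,\cdot)$ is negative on the ball of radius $|\eta|$. Now divide by $|V_j|^D$ and pass to the limit.

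Let $X$ be the curve of Proposition~\ref{p:curve}. By~\eqref{eq:steep} it is constant on each $J_t$. Call this value $W(t)$, and set $W(0)=0$. Then $W$ is continuous, and the proposition gives the locally uniform convergence and claim 2.

By Lemma~\ref{l:chain} and Proposition~\ref{p:tame}, $\Lambda$ has finitely many critical values on $U$. Over a compact interval of regular values in $(0,T)$, the map $s\mapsto\Lambda(X(s))$ is bi-Lipschitz by~\eqref{eq:steep}. There $W$ is Lipschitz and $\dot W=X'/\Lambda(X)'$, which is~\eqref{eq:ode}.

Since $q_i\ge0$ on $\A(X)$, Euler's identity gives $\ip gX\ge0$, so the norm is non-decreasing. Suppose that it is bounded. Proposition~\ref{p:tame} then gives $|\dot W|\le C(T-t)^{-\beta}$ near $T$, so $W(t)$ has a limit $W^*$. This is also the limit of $X(s)$ as $s\to\infty$. By~\eqref{eq:diss} and~\eqref{eq:steep}, $\nabla^\circ\Lambda(X(s))\to0$ along some sequence $s\to\infty$. Hence $0\in\partial\Lambda(W^*)$, and (a) proves claim 3.

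Suppose that the norm is unbounded. The first part of claim 4 follows from $T<\infty$ and $\frac{\mathrm d}{\mathrm dt}\log|W|\le1/(|W||\nabla^\circ\Lambda|)$. Moreover $\ip gX>0$ at arbitrarily late times. At such a time some active quadruple has $q_i>0$, and hence $\lambda=1$. Now apply (b).
\end{proof}

The point $W^*$ may be a saddle, which the iterates eventually leave. The next theorem shows that the robustness gained up to time $T$ is kept, and that the iterates can only come to rest at KKT points.

\begin{theorem}[All exponential time scales]\label{th:late}
Fix $\bar t>0$ and a subsequence as in Theorem~\ref{th:gauss}.
\begin{enumerate}
\item If the $W_n$ are not uniformly bounded on $[0,\bar t]$, then there are $t_n\le\bar t$ such that $W_n(t_n)/|W_n(t_n)|$ accumulates at a degenerate direction.
\item If they are uniformly bounded, then along a further subsequence the following holds for all but countably many $t\in(0,\bar t)$. Every limit point $V$ of $W_n(t)$ satisfies $R(V)\ge\min\{t,T\}$, and either $R(V)\ge t$ or $V$ is a KKT point of the noise margin. For $t>\bar R$, only the second alternative is possible.
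\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1: $\Lambda$ does not decrease.} Let $j_n\le k_n\le e^{\bar t/\e}$, and suppose that $Y_k$ is uniformly bounded for $j_n\le k\le k_n$. We claim that
\begin{equation}\label{eq:nodesc}
\liminf_n\bigl[\Lambda(Y_{k_n})-\Lambda(Y_{j_n})\bigr]\ge0 .
\end{equation}
Otherwise there are $0<c_1<c_2$, with $c_2$ regular, such that along a subsequence $\Lambda(Y_k)$ passes from above $c_2$ to below $c_1$. Start a window at the last index with $\Lambda\ge c_2$ before $\Lambda$ first drops below $c_1$. Its limit has $\Lambda(X(0))=c_2$. By~\eqref{eq:steep} it has $\Lambda(X)\ge c_2$ on $[0,1]$ and $\Lambda(X(1))>c_2$. So for large $n$ the iterates return above $c_2$ before they drop below $c_1$, a contradiction.

\emph{Part 2: proof of claim 2.} By~\eqref{eq:nodesc}, $\Lambda(W_n(t))$ differs from its running maximum by $o(1)$, uniformly on $[0,\bar t]$. Helly's theorem gives a subsequence and a non-decreasing function $\phi$ such that $\Lambda(W_n(t_n))\to\phi(t)$ whenever $t_n\to t$ and $t$ is a continuity point of $\phi$. Theorem~\ref{th:gauss} gives $\phi(t)\ge\min\{t,T\}$.

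Let $t\in(0,\bar t)$ be a continuity point and $V$ a limit point of $W_n(t)$. Then $R(V)\ge\Lambda(V)=\phi(t)$. Suppose that $\phi(t)<t$ and $0\notin\partial\Lambda(V)$, and start a window at $\lfloor e^{t/\e}\rfloor$. For small $s>0$ its limit satisfies $\phi(t)<\Lambda(X(s))<t$. By~\eqref{eq:time} this value is reached at times $t_n\to t$, which contradicts the continuity of $\phi$ at $t$. So either $\phi(t)\ge t$, or observation (a) applies.

\emph{Part 3: proof of claim 1.} Here we use a restoring force on the norm, which is of order $\e$ and does not appear in~\eqref{eq:incl}. Pass to a subsequence with $\sup_{[0,\bar t]}|W_n|\to\infty$, and fix $B>|W(T/2)|$. Let $l$ be the first index with $|Y_l|\ge2B$. Let $j$ be the least index such that $|Y_k|\ge B$ for $j\le k\le l$. Then $|Y_j|\to B$, and~\eqref{eq:nodesc} gives $\Lambda(Y_k)\ge T/2-o(1)$ on this stretch.

Suppose that $\int q_i(w_k,\eta)\,\mathrm d\pi_n^{w_k}\le-1$ for all $j\le k<l$. We have $\alpha|w_k|^{2D-2}M_n^{2P}\to0$. So~\eqref{eq:euler} and~\eqref{eq:step} give, for large $n$,
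\[
\E_k|Y_{k+1}|^2-|Y_k|^2\le-\e^{2/D}\alpha Z_n(w_k)=-\e|Y_k|^{2-D}h_k\le-c\,\e h_k .
\]
By~\eqref{eq:typ} it follows that
\[
|Y_{l'}|^2\le B^2+o(1)-c\,\e\sum_{k=j}^{l'-1}h_k\qquad(j\le l'\le l),
\]
as long as the sum is at most $M_n/\e$. The inequality keeps the sum of order $1/\e$, and its terms are $o(1)$, so the proviso never fails. Taking $l'=l$ gives $4B^2\le B^2+o(1)$, which is false.

For large $n$ there is therefore an index $k_n\in[j,l)$ such that $Q:=q_i(w_{k_n},\eta)$ satisfies $\int\theta(Q)(Q+1)\,\mathrm d\mathsf P_n>0$. Lemma~\ref{l:ineq} gives
\[
\int\ell(Q/2)\,\mathrm d\mathsf P_n\le6\int\theta(Q/2)\,\mathrm d\mathsf P_n .
\]
Note that $Q/2=q_i(2^{-1/D}w_{k_n},\eta)$. Let $V_B\in U$ be a limit point of $2^{-1/D}Y_{k_n}$. By Lemma~\ref{l:drift} it has an active quadruple with $\lambda\le6$. As $B\to\infty$, observation (b) shows that $V_B/|V_B|$ accumulates at a degenerate direction. A diagonal choice of $B$ and $n$ finishes the proof.
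\end{proof}

\subsection{Bernoulli case}

\begin{theorem}[Main convergence theorem in the Bernoulli case]\label{th:bern}
Let the noise be Bernoulli. Take a subsequence of typical trajectories, with $X$ and $T$ as in Proposition~\ref{p:curve}. Then $T$ is an integer, and the following holds.
\begin{enumerate}
\item $\Lambda(W_n(t))\to t$ for all $t\in[0,T)$. In particular, if $r$ is an integer and $r<t<T$, then $R(w_{\lfloor p_n^{-t}\rfloor})\ge r+1$ for large $n$.
\item On $(0,T)\setminus\N$, the $W_n$ converge locally uniformly to a locally Lipschitz solution $W$ of~\eqref{eq:ode} with $\Lambda(W(t))=t$.
\item At an integer $r\in(0,T)$, the one-sided limits of $W$ are joined by the arc $X|_{J_r}$, which lies in $\mathcal C(r)$. Almost everywhere along it,
\[
X'=-\kappa\xi+\mathsf n,\qquad \kappa\ge0,\qquad \xi\in\partial\Reg_r(X),\qquad \ip{\mathsf n}{X'}=0,
\]
where $\mathsf n$ is a non-negative combination of gradients of the active constraints in~\eqref{eq:C}. The same equation holds on $J_T$, with $r=T$.
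\item There are $s_j\to\infty$ such that, with $\omega_j=X(s_j)/|X(s_j)|$,
\[
\operatorname{dist}\Bigl(0,\ \conv\bigcup_{(i,\eta)\in\A(X(s_j))}\partial_wq_i(\omega_j,\eta)\Bigr)\to0 .
\]
\end{enumerate}
\end{theorem}

The equation in claim 3 is the constrained gradient flow of $\Reg_r$, up to a change of time. Claim 4 says that the curve stops climbing only when no direction improves all the worst masked outputs at a uniform rate.

\begin{proof}
Where $\Lambda(X)\notin\N$, all minimizing pairs have $q_z\ge\Lambda-\lfloor\Lambda\rfloor$. Hence $\ip gX\ge D(\Lambda-\lfloor\Lambda\rfloor)>0$. By~\eqref{eq:steep}, with $\bar\lambda=1$,
\begin{equation}\label{eq:speed}
\Lambda(X)'\ge|X|^{-D}\ip gX^2=\ip gX\,(\log|X|)' .
\end{equation}
If $T\notin\N$, then $\ip gX\ge c>0$ for all large $s$. The last expression in~\eqref{eq:speed} then shows that $|X|$ is bounded, and the middle one shows that $\Lambda(X)'$ is bounded away from zero. This is impossible, so $T\in\N$.

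Claim 1 follows from Proposition~\ref{p:curve}, because $R\ge\Lambda$ and $R$ is integer-valued and scale-invariant. By~\eqref{eq:speed}, the map $s\mapsto\Lambda(X(s))$ is bi-Lipschitz over compact intervals in $(0,T)\setminus\N$. Claim 2 therefore follows as in Theorem~\ref{th:gauss}. The one-sided limits at $r$ are the values of $X$ at the endpoints of $J_r$, and claim 3 is~\eqref{eq:plateau} multiplied by $|X|^{2-D}$. Claim 4 follows from~\eqref{eq:diss} and homogeneity.
\end{proof}

\section{Examples}

Table~\ref{tab} lists some noise margins. In each case $\bar R<\infty$. For Dropout and DropConnect, the perturbation $\eta=(-1,\dots,-1)$ makes the output zero. For input noise, if both labels occur, the midpoint of two differently labelled points shows that
\begin{equation}\label{eq:opt}
\sqrt{2\bar R}\le\rho_{\mathrm{opt}}:=\tfrac12\min_{y_i\ne y_j}|x_i-x_j| .
\end{equation}

\begin{table}[ht]
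\centering\small
\begin{tabular}{lll}
\toprule
Noise & $q_i(w,\eta)$ & Noise margin at $w\in U$\\
\midrule
Gaussian, inputs & $y_if(w;x_i+\eta)$ & $\sqrt{2R}$: distance to the decision boundary\\
Gaussian DropConnect & $y_if(w\odot(1+\eta);x_i)$ & $\sqrt{2R}$: least relative weight change causing an error\\
Gaussian Dropout & $\sum_j(1+\eta_j)a_{ij}(w)$ & $2R=\min_i(\sum_ja_{ij})^2/\sum_ja_{ij}^2$\\
Bernoulli Dropout & masks in any layers & $R$: least number of deleted units causing an error\\
\bottomrule
\end{tabular}
\caption{Examples of noise margins. In the third row Dropout acts on the last hidden layer, and $a_{ij}$ is the contribution of unit $j$ to $q_i(w,0)$.}\label{tab}
\end{table}

The global results below use one criterion, which holds for both types of noise.

\begin{lemma}\label{l:sep}
Let $X$ be as in Proposition~\ref{p:curve}, and let $t,c>0$. Suppose that for each $s$ there is a unit vector $e$ with
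\[
\ip ue\ge c|X(s)|^{D-1}\qquad\text{for all $i$, all $\eta\in\mathcal E$ with $I(\eta)\le t$, and all }u\in\partial_wq_i(X(s),\eta).
\]
Then $T>t$.
\end{lemma}

\begin{proof}
If $T\le t$, then all minimizing pairs have $I\le t$. Hence $|g|\ge c|X|^{D-1}$, which contradicts~\eqref{eq:diss}.
\end{proof}

\subsection{Models that are linear in the parameters}

Let $\varphi_i(\eta)$ be the feature vector of the $i$-th sample under the noise $\eta$. We assume that it is locally Lipschitz and semialgebraic in $\eta$. It may be the output of a frozen deep ReLU network.

\begin{corollary}[Optimal robustness]\label{cor:lin}
Let $q_i(w,\eta)=y_i\ip w{\varphi_i(\eta)}$, with $\partial_wq_i=\{y_i\varphi_i(\eta)\}$. Then $T=\bar R$ for every limit, and $\Lambda(W_n(t))\to t$ in probability for each $t<\bar R$.

For Bernoulli noise and $t\in(\bar R-1,\bar R)$, the iterate at step $\lfloor p_n^{-t}\rfloor$ is a global maximizer of $R$ with probability tending to one. For Gaussian noise the limit curve is unique, and $W_n\to W$ in probability, locally uniformly on $[0,\bar R)$.
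\end{corollary}

\begin{proof}
Given $t<\bar R$, choose a unit vector $e$ with $R(e)>t$. By compactness $y_i\ip e{\varphi_i(\eta)}\ge c>0$ on $\{I\le t\}$, so Lemma~\ref{l:sep} gives $T>t$. Together with Remark~\ref{r:prob} and Theorem~\ref{th:bern}, this proves everything except uniqueness.

Let $W$ and $\tilde W$ be two Gaussian limits, and let $(i,\eta)\in\A(W(t))$. Then $q_i(W(t),\eta)=t-I(\eta)$. By~\eqref{eq:C} and continuity in $\eta$, we have $q_i(\tilde W(t),\eta)\ge t-I(\eta)$. By linearity and~\eqref{eq:ode}, $\ip{\dot W}{\tilde W-W}\ge0$. The same holds with the two curves exchanged. So $|W-\tilde W|$ is non-increasing, and it vanishes at $t=0$.
\end{proof}

\begin{example}[Dropout on the inputs]
Let $q_i=\ip w{z_i\odot(1+\eta)}$, with
\[
z_1=(1,\delta,\dots,\delta,\tfrac12),\qquad z_2=(2,\delta,\dots,\delta,-1),\qquad \delta>0,\quad(m-2)\delta^2<\tfrac12 .
\]
Since $\ip{z_1}{z_2}\ge|z_1|^2$, the maximal-margin direction is $z_1$, and noise-free gradient descent converges to it in direction~\cite{Soudry}. This classifier fails when the first feature is deleted. The vector $(1,\dots,1,0)$ survives any $m-2$ deletions, and hence so does the classifier found by Bernoulli Dropout.

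For Gaussian Dropout, $R(z_1)\le\frac12$, whereas $\bar R\ge R(0,1,\dots,1,0)=(m-2)/2$. The gradient $\nabla_\eta q_i=w\odot z_i$ vanishes only at $w=0$, so there are no degenerate directions. Theorem~\ref{th:late} then shows that the optimal noise margin persists after time $T$.
\end{example}

\begin{example}[Input noise and a wide frozen layer]
Let $\rho<\rho_{\mathrm{opt}}$. The closed $\rho$-neighbourhoods of the two classes are disjoint, so some one-hidden-layer ReLU network separates them strictly~\cite{LLPS}. Draw the weights and biases of a frozen hidden layer independently from a law of full support. With probability tending to one as the width grows, the layer contains sufficiently close approximations of those units, and then $\sqrt{2\bar R}>\rho$.

Training the readout with vanishing input noise thus produces a decision boundary at distance more than $\rho$ from the data. By~\eqref{eq:opt}, no classifier of any kind can exceed $\rho_{\mathrm{opt}}$.
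\end{example}

\subsection{Two-layer leaky ReLU networks}

Let $\mathsf s(u)=\max\{u,\tau u\}$ with $\tau\in(0,1)$, and train both layers of
\begin{equation}\label{eq:leaky}
q_i(w,\eta)=y_i\sum_ja_j\,\mathsf s\bigl(\ip{b_j}{\varphi_i(\eta)}\bigr),\qquad w=(a,b),
\end{equation}
using the backpropagation gradient. Let $R_{\mathrm{lin}}$ be the supremum of the noise margin over linear classifiers on the features $\varphi_i$.

\begin{corollary}[At least as robust as the best linear classifier]\label{cor:leaky}
For the network~\eqref{eq:leaky}, of any width and with either type of noise, $T\ge R_{\mathrm{lin}}$ for every limit. For each $t<R_{\mathrm{lin}}$ and $\delta>0$,
\[
\mathbb P\bigl[R(w_{\lfloor e^{t/\e_n}\rfloor})\ge t-\delta\bigr]\to1 .
\]
\end{corollary}

\begin{proof}
For $u=(u^a,u^b)\in\partial_wq_i$ we have $\ip{u^a}a=\ip{u^b}b=q_i$. Hence $|a|^2-|b|^2$ is constant along $X$. It tends to zero at $-\infty$, so $|a|=|X|/\sqrt2$.

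Choose a unit vector $e^*$ with $y_i\ip{e^*}{\varphi_i(\eta)}\ge c>0$ on $\{I\le t\}$. Let $e$ be the unit vector whose $a$-component is zero and whose $b_j$-components are $a_je^*/|a|$. All slopes of $\mathsf s$ are at least $\tau$, so $\ip ue\ge\tau c|a|$. Now apply Lemma~\ref{l:sep}, with $D=2$, and Remark~\ref{r:prob}.
\end{proof}

\begin{example}[The noise is needed]
For Gaussian input noise on linearly separable data, $\sqrt{2R_{\mathrm{lin}}}$ is the margin of the support vector machine without offset. Noise-free training need not reach it~\cite{LLWA}.

For a minimal example take one neuron and the data $(\mathrm e_1,+1)$ and $(-\mathrm e_2,-1)$. On $U\cap\{a>0\}$ we have $q_1=ab_1$ and $q_2=\tau ab_2$ at $\eta=0$, and the KKT direction of the output margin has $b_1=\tau b_2$. Its decision boundary is at distance less than $\tau$ from the data. With vanishing noise the distance approaches $1/\sqrt2$, whatever the value of $\tau$.
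\end{example}

\section{Discussion and outlook}

\subsection{Choosing the noise}

The authors of~\cite{SSP} propose designing $\hat L$ so that its Laplacian favours good minimizers. In classification the corresponding rule is more direct: inject noise in the variables against which robustness is wanted. The limit is then driven by the worst perturbations of those variables. Gaussian and Bernoulli noise of the same variance lead to different objectives, on exponential and polynomial time scales respectively. The minibatch size does not enter the limit equations.

\subsection{Scope of the results}

For general deep networks we prove stationarity of the noise margin, not global optimality, and the limit curve may depend on the subsequence. The dimensions are fixed as $\e\to0$. The exponential time scale corresponds to the logarithmic growth of the outputs in the noise-free theory, so the results are asymptotic in the same sense as margin maximization is.

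The bound $\alpha\le\e^3$ is sufficient, and we do not claim that it is sharp. Some smallness is natural: for $D\ge2$ and fixed $\alpha$, one misclassified sample can move the weights by an amount comparable to their norm or larger. Describing that regime remains open, as does the extension to non-homogeneous networks.

\appendix
\section{Auxiliary results}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:typ}]
Bernoulli noise is bounded. For Gaussian noise, $\mathbb P[|\eta|>M_n]\le2^{d/2}e^{-M_n^2/4\e}=o(1/K_n)$. We may therefore condition on $|\eta_k|\le M_n$ for all $k\le K_n$. The noise variables remain independent, and $\E_k$ becomes the conditional expectation given the past.

Fix $j\le K_n$. Stop the two sums in~\eqref{eq:typ} before the first term for which~\eqref{eq:range} fails. This rule is predictable, so the stopped sums are martingales. In the range~\eqref{eq:range},
\[
\alpha|w_k|^{D-2}\le\e^{2+1/D}M_n^D .
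\]
Divide the martingales by $|w_j|$ and $|w_j|^2$, respectively. By~\eqref{eq:step} and~\eqref{eq:clock}, their $k$-th increments are then bounded by $\e^{2+1/D}M_n^C$, with conditional variances at most $\e^{2+1/D}M_n^Ch_k$. The total conditional variance is thus at most $\e^{1+1/D}M_n^{C+1}$.

Freedman's inequality~\cite{Freedman} states that a real martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $x$ with probability at most $\exp(-x^2/(2v+2bx))$. Apply it to each coordinate, with both signs and $x=1/(\sqrt m\,M_n)$. The probability that~\eqref{eq:typ} fails for this $j$ is at most $C\exp(-\e^{-1-1/D}M_n^{-C'})$, which is $o(1/K_n)$. Summing over $j$ proves the lemma.
\end{proof}

\begin{lemma}\label{l:ineq}
For all $u\in\R$ we have $\theta(u)(u+1)+\ell(u/2)\le6\,\theta(u/2)$.
\end{lemma}

\begin{proof}
For $u\ge0$, the left-hand side is at most $(u+1)e^{-u}+e^{-u/2}\le3e^{-u/2}\le6\theta(u/2)$. For $u<0$ we have $\theta(u)u\le u/2$, $\theta(u)\le1$, and $\ell(u/2)\le-u/2+\log2$. The left-hand side is then at most $1+\log2$, and the right-hand side is at least $3$.
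\end{proof}

\end{document}
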